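# The Price of Cycle Consistency: Sharp Risk Bounds for Unpaired Translation between Domains of Unequal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing excess-risk bounds for CycleGANs rely on a pair of smooth, mutually inverse maps between the two domains. No such pair exists when one domain has more degrees of freedom than the other. We determine what can be achieved in this case. Let the two distributions have positive Lipschitz densities on cubes of dimensions $d>k$. If the generator into the smaller domain is $A$-Lipschitz, we prove that the CycleGAN risk is at least of order $A^{-k^2}$, whatever the other generator is and however many samples are available. The exponent $k^2$ is exact when $d>2k(k-1)$. If both generators are $L$-Lipschitz and $d>2k$, the best risk is of order $L^{-k/(d-k)}$. For $k\ge2$ and $d\ge 2k^2$, we also show that the minimax risk of learning from $n$ samples per domain, with an $A$-Lipschitz compressing generator, is of order $A^{-k^2}+n^{-2/(d+2)}$. The lower bound comes from a quantitative form of Gromov's overlap theorem. The matching construction is a measure-preserving Lipschitz map whose fibers have the smallest possible average volume.

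## 1 Introduction

CycleGAN (Zhu et al., 2017) and DiscoGAN (Kim et al., 2017) learn to translate between two domains without paired examples. They train one generator in each direction. A *translation loss* asks each generator to reproduce the distribution of its target, and a *cycle loss* asks the generators to undo each other.

Chakraborty and Bartlett (2025) bounded the risk of this procedure. For $n$ samples from each of two domains of dimensions $d$ and $k$, they obtained the rate $\tilde{\mathcal O}(n^{-1/\max\{d,k\}})$, provided that a sufficiently smooth pair of generators has zero risk. When $d\ne k$ and the distributions have full support, this hypothesis cannot hold, since the generators would be inverse homeomorphisms between cubes of different dimensions. Yet many applications have domains of unequal complexity, such as photographs and maps. There, Chu et al. (2017) observed that CycleGAN hides the missing information in a faint high-frequency signal.

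It is therefore natural to ask how small the risk of regular generators can be when no true model exists. Classical topology does not answer this. It forces reconstruction to fail at some input, whereas the risk is an average, and the failure might be confined to an arbitrarily small set. Indeed, with a bounded Lipschitz constant for the compressing generator, either the translation loss or the reconstruction error can be made arbitrarily small. We show that the two requirements conflict, and we measure the conflict.

- We prove that an $A$-Lipschitz compressing generator has risk $\gtrsim A^{-k^2}$ for all $d>k$, even if the other generator is an arbitrary measurable map. This is one of a family of lower bounds that trade off the regularity of the two generators.
- We construct generators that attain $A^{-k^2}$ when $d>2k(k-1)$. Hiding information in a coordinate projection gives only $A^{-k}$.
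- We find the optimal risk under a common Lipschitz bound on both generators when $d>2k$.
- For $k\ge 2$ and $d\ge 2k^2$, we determine the minimax risk as a function of the sample size and of $A$, with no realizability assumption.

## 2 Background

### 2.1 Related Works

Besides Chakraborty and Bartlett (2025), risk bounds for CycleGANs were given by Chakrabarty and Das (2022), under smoothness conditions on the push-forward densities, and by Sun et al. (2024), who use optimal transport maps between domains of equal dimension. The hidden signals found by Chu et al. (2017) were later put to deliberate use by Wu et al. (2024).

For a single generator, Bailey and Telgarsky (2018) and Stéphanovitch et al. (2022) studied the cost of filling a space of higher dimension. Cornish et al. (2020) and Salmona et al. (2022) showed that mismatched supports or separated modes force large Lipschitz constants. For autoencoders, Batson et al. (2021) and Kvalheim and Sontag (2024) described topological obstructions to uniform reconstruction. The latter authors also showed that these can be confined to sets of small measure. To our knowledge, no earlier result bounds the average loss from below for a Lipschitz encoder and an unrestricted decoder.

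Our tools come from geometry. The lower bound adapts the cofilling proof of the overlap theorem of Gromov (2010); see also Karasev (2012) and Dotterrer et al. (2018). That theorem produces one heavily covered point, and we need a ball of such points of the optimal radius. Our constructions use maps through trees, an idea found in Kaufman (1979). Alpert and Guth (2015) built continuous maps with mostly small fibers, without prescribing the push-forward measure or the Lipschitz constant.

### 2.2 Notations

We write $Q_j=[0,1]^j$, $|\cdot|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, $F_\sharp\mu$ for a push-forward, and $\mathcal W_1$ for the Wasserstein-1 distance. For a Lipschitz map $F:Q_d\to\mathbb R^k$, the Jacobian $JF$ is the product of the $k$ singular values of $DF$.

Fix $M\ge2$. Let $\mathcal P_j$ be the set of distributions on $Q_j$ with an $M$-Lipschitz density taking values in $[1/M,M]$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $k$ and $M$.

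### 2.3 The CycleGAN Risk

Let $\mu$ and $\nu$ be distributions on $Q_d$ and $Q_k$. The risk of Borel generators $F:Q_d\to Q_k$ and $G:Q_k\to Q_d$ is

$$
V(\mu,\nu,G,F)=\underbrace{\mathcal W_1(\mu,G_\sharp\nu)+\mathcal W_1(\nu,F_\sharp\mu)}_{\text{Translation loss}}+\underbrace{\int|x-G(F(x))|\,d\mu+\int|y-F(G(y))|\,d\nu}_{\text{Cycle loss}} .
$$

Up to constants, this is the risk of Chakraborty and Bartlett (2025) with Lipschitz discriminators and the $\ell_1$ cycle cost.

**Definition 1** (Irreducible risk)**.** For $1\le A<\infty$ and $1\le B\le\infty$, let
$$\mathcal E(A,B)=\inf\{V(\mu,\nu,G,F):\operatorname{Lip}(F)\le A,\ \operatorname{Lip}(G)\le B\}.$$
The value $B=\infty$ allows every Borel map $G$.

**Remark 2.** For continuous $F$, the risk is continuous in $G$ under convergence in $(\nu+F_\sharp\mu)$-measure. For continuous $G$, it is continuous in $F$ under uniform convergence. We may therefore restrict the infimum to continuous $G$ and smooth $F$. After doubling $A$ and $B$, we may instead take both maps piecewise linear. Such maps are ReLU networks (Arora et al., 2018), so our bounds on $\mathcal E$ also hold for ReLU generators of unrestricted size.

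## 3 A Proof of Concept

Let $\mu$ and $\nu$ be uniform, with $d=2$ and $k=1$. The projection $x\mapsto x_1$ has no translation error, but it discards $x_2$. Replace it by a very fine staircase whose ramps have slope $A$. On each flat step, add a much smaller signal that records $x_2$. A decoder can now recover $x$ accurately except on the ramps, which have measure $1/A$.

For general $k$, apply a staircase to each of $k$ coordinates. One flat coordinate is enough to carry the signal. Reconstruction then fails only when all $k$ coordinates are on ramps, which has probability $A^{-k}$.

One might expect this to be optimal. The next section shows that the risk can be as small as $A^{-k^2}$, and no smaller.

## 4 Theoretical Analyses

### 4.1 Assumptions and Main Result

Our only assumption concerns each domain separately.

**A 1.** *$d>k\ge1$, $\mu\in\mathcal P_d$ and $\nu\in\mathcal P_k$.*

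**Theorem 3** (Main Theorem)**.** *Under A1, the following hold.*

*(a) For all $A$ and $B$, with the convention $\infty^0=1$,*
$$\mathcal E(A,B)\gtrsim\max_{0\le \ell\le k}A^{-\ell^2}B^{-(k-\ell)/(d-k)}\ \ge\ A^{-k^2}.$$

*(b) If $d>2k(k-1)$, then*
$$\mathcal E(A,\infty)\asymp A^{-k^2}.$$
*More generally, $\mathcal E(A,\infty)\lesssim A^{-k-j(j-1)}$ for each $1\le j\le k$ with $d\ge k+(j-1)(2j-1)$.*

*(c) If $d>2k$, then $\mathcal E(A,B)\lesssim A^{-1}+B^{-k/(d-k)}$. Consequently,*
$$\mathcal E(L,L)\asymp L^{-k/(d-k)},$$
*and for $k=1$ the bound in (a) is sharp for all $A$ and $B$.*

Part (a) uses only the upper and lower bounds on the densities.

### 4.2 Inference from the Main Result

**Regularity of the two generators.** A pair with small risk $\epsilon$ must satisfy
$$\operatorname{Lip}(F)\gtrsim\epsilon^{-1/k^2},\qquad \operatorname{Lip}(G)\gtrsim\epsilon^{-(d-k)/k}.$$
For large $d$, neither bound can be improved. The generator that hides information can thus be far more regular than the one that reads it. This agrees with the sensitivity to small perturbations reported by Chu et al. (2017).

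**Hölder classes.** Chakraborty and Bartlett (2025) place the true generators in fixed Hölder balls. For the compressing generator, there is a threshold at smoothness one.

**Corollary 4.** *Assume A1, let $G$ be unrestricted, and let $F$ range over an $\alpha$-Hölder ball. If $\alpha\ge1$, the infimum of the risk is positive for every radius. If $\alpha<1$, it is zero for every sufficiently large radius.*

**Autoencoders.** The proof of the bound $A^{-k^2}$ uses only the terms $\mathcal W_1(\nu,F_\sharp\mu)$ and $\int|x-G(F(x))|\,d\mu$. Their sum is a Wasserstein autoencoder objective with prior $\nu$ (Tolstikhin et al., 2018). Part (b) therefore holds for that objective too.

**Average fiber volume.** By the coarea formula, $\int JF$ is the average $(d-k)$-dimensional volume of the fibers of $F:Q_d\to Q_k$. The waist inequality (Gromov, 2003) concerns the largest fiber. We obtain a sharp statement about the average one.

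**Corollary 5.** *Let $d>\max\{k,2k(k-1)\}$ and $L\ge1$. Over all $L$-Lipschitz maps $F:Q_d\to Q_k$ that push the uniform distribution to the uniform distribution, $\inf\int JF\asymp L^{-k(k-1)}$.*

### 4.3 The Minimax Risk

Suppose now that we observe $n$ i.i.d. points from each of $\mu$ and $\nu$, with the two samples independent. Let
$$\mathfrak M(n,A)=\inf_{(\hat G,\hat F):\ \operatorname{Lip}(\hat F)\le A}\ \ \sup_{\mu\in\mathcal P_d,\ \nu\in\mathcal P_k}\mathbb E\,V(\mu,\nu,\hat G,\hat F),$$
where the infimum is over all estimators obeying the constraint.

**Theorem 6.** *If $k\ge2$ and $d\ge2k^2$, then for all $n\ge1$ and $A\ge1$,*
$$\mathfrak M(n,A)\asymp A^{-k^2}+n^{-2/(d+2)}.$$

The second term is the minimax rate for estimating $\mu$ alone. Hence the absence of a true model costs nothing in sample size, provided that $A$ grows at least like $n^{2/(k^2(d+2))}$. Slower growth is not enough.

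## 5 Proof Overview of the Main Result

The proof rests on four lemmas, which are proved in Appendix B. Appendix A deduces the results of Section 4 from them.

### 5.1 Lower Bound

Let $\Delta_j$ be the convex hull of $j+1$ independent uniform points of $Q_d$.

**Lemma 7** (A ball of overlap points)**.** *Let $1\le\ell\le d$ and $K\ge1$. There is $\delta=\delta(d,K)\in(0,1)$ with the following property. Let $A\ge1$ and $h=\delta A^{-(\ell-1)}$. Let $f:Q_d\to\mathbb R^\ell$ be smooth and $A$-Lipschitz, with $\operatorname{vol}f^{-1}(D)\le Kh^\ell$ for every ball $D$ of radius $h$. Then, for almost every $y$ in some ball of radius $h$,*
$$\mathbb P\big(y\in f(\Delta_\ell)\big)>\delta .$$

Take $\ell=k$ and $f=F$. Since $k<d$, a random $k$-simplex rarely passes near the point $G(y)$. So the simplex usually meets the fiber over $y$ at a badly reconstructed point. A set whose image has volume $h^k$ has volume at least $(h/A)^k\asymp A^{-k^2}$, which gives the exponent.

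### 5.2 Upper Bounds

The next lemma extends the example of Section 3. Any Lipschitz translator can be made cycle consistent by a tiny perturbation, at a cost governed by its Jacobian.

**Lemma 8** (Hiding)**.** *Let $F_0:Q_d\to Q_k$ be $L$-Lipschitz, and suppose that it pushes a distribution $\mu'$ to an absolutely continuous distribution $\nu'$. For every $\eta>0$ there are a $CL$-Lipschitz $F:Q_d\to Q_k$ and a Borel $G:Q_k\to Q_d$ such that:*

1. *$\sup|F-F_0|\le\eta$;*
2. *$G_\sharp\nu'=\mu'$, and $|F(G(y))-y|\le2\eta$ for $\nu'$-almost every $y$;*
3. *$\operatorname{vol}\{x:|G(F(x))-x|>\eta\}\le L^{-k}\int JF_0+\eta$.*

It remains to find a translator with a very small Jacobian.

**Lemma 9** (Thin fibers)**.** *Let $d_0=2k(k-1)+1$ and $L\ge1$. There is a $CL$-Lipschitz map $\Phi:Q_{d_0}\to Q_k$ that pushes the uniform distribution to the uniform distribution and satisfies $\int J\Phi\lesssim L^{-k(k-1)}$.*

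We first map the cube to a product of $k-1$ trees. A map into $\mathbb R^k$ that factors through this product has zero Jacobian, and its image is a family of sheets. Coprime branching numbers make the sheets interleave evenly. One further coordinate then thickens them just enough to fill the target.

A single tree in each direction gives part (c).

**Lemma 10.** *If $d>2k$ and $\mu,\nu$ are uniform, then $\mathcal E(A,B)\lesssim A^{-1}+B^{-k/(d-k)}$.*

## 6 Conclusions

Between domains of unequal dimension, distribution matching and cycle consistency cannot both be achieved by a generator with a bounded Lipschitz constant. We proved a lower bound on the resulting risk for all $d>k$, and found its exact order and the minimax risk when $d$ is large relative to $k$.

Several questions remain open. For $k<d\le2k(k-1)$, our polynomial upper and lower bounds on $\mathcal E(A,\infty)$ do not match. For $k\ge2$, we have not determined $\mathcal E(A,B)$ for all pairs $(A,B)$. Our constants depend on the dimensions, and we do not bound network sizes or optimization error. Finally, the bound $A^{-k^2}$ requires $\nu$ to have a bounded density, so it does not cover targets that leave ambient directions unused.

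## ReferencesAlpert, H. and Guth, L. (2015). A family of maps with many small fibers. *Journal of Topology and Analysis*, 7.

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.

Batson, J., Haaf, C. G., Kahn, Y., and Roberts, D. A. (2021). Topological obstructions to autoencoding. *Journal of High Energy Physics*.

Chakrabarty, A. and Das, S. (2022). On translation and reconstruction guarantees of the cycle-consistent generative adversarial networks. *NeurIPS*.

Chakraborty, S. and Bartlett, P. L. (2025). Statistical guarantees for unpaired image-to-image cross-domain analysis using GANs. *AISTATS*.

Chu, C., Zhmoginov, A., and Sandler, M. (2017). CycleGAN, a master of steganography. arXiv:1712.02950.

Cornish, R., Caterini, A., Deligiannidis, G., and Doucet, A. (2020). Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*.

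Dotterrer, D., Kaufman, T., and Wagner, U. (2018). On expansion and topological overlap. *Geometriae Dedicata*, 195.

Fonseca, I. and Parry, G. (1992). Equilibrium configurations of defective crystals. *Archive for Rational Mechanics and Analysis*, 120.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *GAFA*, 13.

Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2. *GAFA*, 20.

Karasev, R. (2012). A simpler proof of the Boros–Füredi–Bárány–Pach–Gromov theorem. *Discrete & Computational Geometry*, 47.

Kaufman, R. (1979). A singular map of a cube onto a square. *Journal of Differential Geometry*, 14.

Kim, T., Cha, M., Kim, H., Lee, J. K., and Kim, J. (2017). Learning to discover cross-domain relations with generative adversarial networks. *ICML*.

Kvalheim, M. D. and Sontag, E. D. (2024). Why should autoencoders work? *TMLR*.

Liang, T. (2021). How well generative adversarial networks learn distributions. *JMLR*, 22.

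Moser, J. (1965). On the volume elements on a manifold. *Transactions of the AMS*, 120.

Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50.

Salmona, A., De Bortoli, V., Delon, J., and Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.

Stéphanovitch, A., Tanielian, U., Cadre, B., Klutchnikoff, N., and Biau, G. (2022). Optimal 1-Wasserstein distance for WGANs. arXiv:2201.02824.

Sun, L., Shen, D., and Feng, H. (2024). Theoretical insights into CycleGAN: Analyzing approximation and estimation errors in unpaired data generation. arXiv:2407.11678.

Tolstikhin, I., Bousquet, O., Gelly, S., and Schölkopf, B. (2018). Wasserstein auto-encoders. *ICLR*.

Wu, S., Chen, Y., Mermet, S., Hurni, L., Schindler, K., Gonthier, N., and Landrieu, L. (2024). StegoGAN: Leveraging steganography for non-bijective image-to-image translation. *CVPR*.

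Zhu, J.-Y., Park, T., Isola, P., and Efros, A. A. (2017). Unpaired image-to-image translation using cycle-consistent adversarial networks. *ICCV*.

## A Proofs from Section 4

In the upper bounds it suffices to construct generators with Lipschitz constants $CA$ and $CB$. We then rescale $A$ and $B$, and use constant maps when a budget is below $C$. We write $S_\rho$ for the bi-Lipschitz map of Lemma 12(i), which pushes $\rho$ to the uniform distribution.

### A.1 Proof of Theorem 3

**Part (a).** By Remark 2, we may take $F$ smooth and $G$ continuous.

First let $\ell=0$ and $B<\infty$. For $\lambda\le1$, the set $G(Q_k)$ is covered by $C(B/\lambda)^k$ balls of radius $\lambda$. Its $\lambda$-neighborhood thus has $\mu$-measure at most $CB^k\lambda^{d-k}$. This is at most $1/2$ for $\lambda=cB^{-k/(d-k)}$, and then $\mathcal W_1(\mu,G_\sharp\nu)\ge\lambda/2$.

Now let $1\le\ell\le k$, with $B<\infty$ unless $\ell=k$. Let $f$ consist of the first $\ell$ coordinates of $F$. Take $\delta$ and $h$ from Lemma 7 with $K=M(4^\ell M+1)$.

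If $\mathcal W_1(\nu,F_\sharp\mu)>h^{\ell+1}\asymp A^{-(\ell^2-1)}$, we are done. Otherwise, let $D\subset\mathbb R^\ell$ be a ball of radius $h$. Testing against a $1/h$-Lipschitz cutoff that equals one on $D$ and vanishes outside the doubled ball gives
$$\operatorname{vol}f^{-1}(D)\le M\mu(f^{-1}(D))\le M\big(M(4h)^\ell+h^\ell\big)=Kh^\ell .$$
Lemma 7 therefore gives a ball $D^\star$ of radius $h$ on which $\mathbb P(y\in f(\Delta_\ell))>\delta$ almost everywhere.

Set $\lambda=cB^{-(k-\ell)/(d-k)}$ and $E=\{x:|x-G(F(x))|>\lambda\}$. For $y\in Q_\ell$, let $Z_y$ be the closed $\lambda$-neighborhood of $G(\{y\}\times Q_{k-\ell})$. If $f(x)=y$ and $x\notin E$, then $x\in Z_y$.

The set $Z_y$ is covered by $C(B/\lambda)^{k-\ell}$ balls of radius $\lambda$. By Lemma 11(ii),
$$\mathbb P(\Delta_\ell\cap Z_y\ne\emptyset)\le CB^{k-\ell}\lambda^{d-k}\le\delta/2$$
when $c$ is small. Hence $\mathbb P(y\in f(\Delta_\ell\cap E))\ge\delta/2$ for almost every $y\in D^\star$.

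In barycentric coordinates, $f$ is a $CA$-Lipschitz map on the $\ell$-dimensional simplex. Integrating over $y$ and applying Lemma 11(i), we obtain
$$h^\ell\lesssim\mathbb E\operatorname{vol}f(\Delta_\ell\cap E)\lesssim A^\ell\operatorname{vol}(E).$$
Thus $\mu(E)\gtrsim A^{-\ell^2}$. The cycle loss is at least $\lambda\mu(E)$, which proves (a).

**Part (b).** Let $\Phi$ be the map of Lemma 9 for target dimension $j$ and $L=A$. Apply it to the first $2j(j-1)+1$ coordinates, keep the next $k-j$ coordinates, and discard the rest. This requires $d\ge k+(j-1)(2j-1)$. Call the resulting map $\Phi'$, and put
$$F_0=S_\nu^{-1}\circ\Phi'\circ S_\mu .$$
Then $F_0$ is $CA$-Lipschitz, $(F_0)_\sharp\mu=\nu$, and $\int JF_0\lesssim A^{-j(j-1)}$.

Lemma 8 gives a pair with risk $\lesssim A^{-k-j(j-1)}+\eta$, and we let $\eta\to0$. For $j=k$, the exponent is $k^2$ and the condition on $d$ reads $d>2k(k-1)$.

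**Part (c).** Conjugate the generators of Lemma 10 by $S_\mu$ and $S_\nu$. This changes the risk and the Lipschitz constants by bounded factors. The matching lower bounds are the cases $\ell=0$ and $\ell=k$ of (a). □

### A.2 Proofs of Corollaries 4 and 5

For $\alpha\ge1$, a Hölder ball has bounded Lipschitz constants, so Theorem 3(a) applies.

For $\alpha<1$, let $F_0=S_\nu^{-1}\circ\pi\circ S_\mu$, where $\pi$ is a coordinate projection. Lemma 8, applied with any large $L$, gives risk $\lesssim L^{-k}+\eta$. The $\alpha$-Hölder seminorm of $F-F_0$ is $\lesssim L^\alpha\eta^{1-\alpha}$. Letting $\eta\to0$ and then $L\to\infty$ proves Corollary 4.

The upper bound in Corollary 5 is Lemma 9, with a coordinate projection used for bounded $L$. Conversely, for every admissible $F$, Theorem 3(a) and Lemma 8 give
$$L^{-k^2}\lesssim\mathcal E(CL,\infty)\lesssim L^{-k}\int JF .\qquad\square$$

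### A.3 Proof of Theorem 6

Put $\epsilon_n=n^{-2/(d+2)}$.

**Lower bound.** Theorem 3(a) gives the term $A^{-k^2}$. If $\nu$ is fixed to be uniform, then $\hat G_\sharp\nu$ is a randomized estimator of $\mu$. Lemma 13 gives the term $\epsilon_n$.

**Upper bound.** Let $\pi$ be the projection onto the first $d_0=2k(k-1)+1$ coordinates, so that $\pi_\sharp\mu\in\mathcal P_{d_0}$. By Lemma 13, there are estimators $\hat\rho\in\mathcal P_{d_0}$, $\hat\nu\in\mathcal P_k$ and $\bar\mu$ with
$$\mathbb E\mathcal W_1(\hat\rho,\pi_\sharp\mu)\lesssim n^{-2/(d_0+2)},\qquad \mathbb E\operatorname{TV}(\hat\nu,\nu)\lesssim n^{-1/(k+2)}\le\epsilon_n,\qquad \mathbb E\mathcal W_1(\bar\mu,\mu)\lesssim\epsilon_n .$$
We may take them to have values in finite nets, so that all later choices are measurable.

Move the first $d_0$ coordinates of $\bar\mu$ along an optimal coupling of $\pi_\sharp\bar\mu$ and $\hat\rho$. This gives $\hat\mu$ with $\pi_\sharp\hat\mu=\hat\rho$ and $\mathbb E\mathcal W_1(\hat\mu,\mu)\lesssim\epsilon_n$.

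Take $\Phi$ from Lemma 9 with $L=\min\{A,\epsilon_n^{-1/k^2}\}$, and set
$$F_0=S_{\hat\nu}^{-1}\circ\Phi\circ S_{\hat\rho}\circ\pi .$$
Then $(F_0)_\sharp\hat\mu=\hat\nu$. Let $(\hat F,\hat G)$ be given by Lemma 8 with $\eta=\epsilon_n$.

Since $\mu\le M\operatorname{vol}$ and $\nu\ll\hat\nu$, the cycle loss is $\lesssim L^{-k^2}+\epsilon_n$. For the translation loss,
$$
\begin{aligned}
\mathcal W_1(\mu,\hat G_\sharp\nu)&\le\mathcal W_1(\mu,\hat\mu)+C\operatorname{TV}(\nu,\hat\nu),\\
\mathcal W_1(\nu,\hat F_\sharp\mu)&\le\epsilon_n+CL\,\mathcal W_1(\pi_\sharp\mu,\hat\rho)+C\operatorname{TV}(\nu,\hat\nu).
\end{aligned}
$$
Finally, $d_0+2\le2k^2$ for $k\ge2$, so $(1+k^{-2})(d_0+2)\le d+2$. This implies $Ln^{-2/(d_0+2)}\le\epsilon_n$. The expected risk is therefore $\lesssim A^{-k^2}+\epsilon_n$. □

## B Proofs from Section 5

### B.1 Proof of Lemma 7

Let $T_j$ be the standard $j$-simplex. For points $x_0,\dots,x_j\in Q_d$ and $t\in T_j$, write $x_t=\sum_it_ix_i$.

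**Lemma 11.** *Let $j\le d$, and let $X_0,\dots,X_j$ be independent and uniform on $Q_d$.*

*(i) For every Borel set $E$, the expected proportion of $t\in T_j$ with $X_t\in E$ is at most $C\operatorname{vol}(E)$.*

*(ii) Let $Z$ be closed, $0<s\le1$, and let $Z^s$ be the set of points of $Q_d$ within distance $s$ of $Z$. Then $\mathbb P(\Delta_j\cap Z\neq\emptyset)\le Cs^{-j}\operatorname{vol}(Z^s)$.*

*Proof.* Some $t_i$ is at least $1/(j+1)$, so $X_t$ has density at most $(j+1)^d$. This gives (i). The map $t\mapsto X_t$ is $C$-Lipschitz. If it meets $Z$, it therefore sends a proportion at least $cs^j$ of $T_j$ into $Z^s$. Markov's inequality and (i) give (ii). □

We prove Lemma 7 by contradiction. In this proof, constants depend only on $d$ and $K$. Suppose that every ball of radius $h$ contains a set of positive measure on which $\mathbb P(y\in f(\Delta_\ell))\le\delta$.

**Step 1: A triangulation whose simplices are rarely hit.** Take the standard triangulation of $\mathbb R^\ell$ with vertex set $C_0h\mathbb Z^\ell$. Choose $C_0$ so large that it remains a triangulation when each vertex moves by at most $h$. Move each vertex independently to a uniform point of the corresponding set of positive measure.

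The new vertices have densities. By Sard's theorem and Fubini's theorem, we can fix them so that the following holds for every $j\le\ell+1$ and almost every $(x_0,\dots,x_j)$: the map $t\mapsto f(x_t)$, restricted to each face of $T_j$, is transverse to every simplex of the triangulation.

Let $\sigma$ be a simplex of codimension $j$. We claim that
$$\mathbb P\big(f(\Delta_j)\cap\sigma\ne\emptyset\big)\le C\delta. \tag{1}$$
For $j=\ell$, this holds by the choice of vertices. For $j<\ell$, apply Lemma 11(ii) with $Z=f^{-1}(\sigma)$ and $s=h/A$. The set $f(Z^s)$ lies in boundedly many balls of radius $h$, so the probability is at most
$$C(A/h)^jh^\ell\le CA^{\ell-1}h=C\delta .$$

**Step 2: Cochains.** A *$j$-cochain* is a measurable function $a:Q_d^{j+1}\to\mathbb Z/2$, considered up to null sets. Its norm $\|a\|$ is the measure of its support. Its coboundary is
$$(\partial^*a)(x_0,\dots,x_{j+1})=\sum_ia(x_0,\dots,\widehat{x_i},\dots,x_{j+1}).$$

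Suppose that $j\ge1$ and $\partial^*a=0$. For almost every $x$, the cochain $b=a(x,\cdot)$ satisfies $\partial^*b=a$, and its norm averages to $\|a\|$. Hence
$$\text{there is a cochain } b\text{ with }\partial^*b=a\text{ and }\|b\|\le\|a\|. \tag{2}$$
If $j=0$ and $\partial^*a=0$, then $a$ is constant.

For $\sigma$ of codimension $j$, define the $j$-cochain
$$a_\sigma(x_0,\dots,x_j)=\#\{t\in T_j:f(x_t)\in\sigma\}\pmod 2 .$$
By (1), $\|a_\sigma\|\le C\delta$. Write $a_{\partial\sigma}$ for the sum over the facets of $\sigma$, which is zero for a vertex.

By transversality, the preimage of $\sigma$ in $T_{j+1}$ is a compact one-dimensional manifold. Its endpoints either lie on $\partial T_{j+1}$ or map to $\partial\sigma$. Their number is even, so
$$\partial^*a_\sigma=a_{\partial\sigma}. \tag{3}$$

**Step 3: Descent.** We proceed by increasing dimension of $\sigma$. Suppose that cochains $b_{\sigma'}$ with $\partial^*b_{\sigma'}=a_{\sigma'}+b_{\partial\sigma'}$ have been chosen for the facets $\sigma'$ of $\sigma$. Put
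$$z_\sigma=a_\sigma+b_{\partial\sigma}.$$
By (3) and $\partial\partial\sigma=0$, we have $\partial^*z_\sigma=0$. If $\dim\sigma<\ell$, use (2) to choose $b_\sigma$ with $\partial^*b_\sigma=z_\sigma$ and $\|b_\sigma\|\le\|z_\sigma\|$.

Each simplex has at most $\ell+1$ facets, so $\|z_\sigma\|\le C\delta$ throughout. Since $f$ is bounded, only finitely many of these cochains are nonzero.

When $\dim\sigma=\ell$, the $0$-cochain $z_\sigma$ is constant. For small $\delta$ its norm is below one, so it vanishes. Now sum over all $\ell$-simplices. Every $(\ell-1)$-simplex occurs twice as a facet, and almost every $f(x)$ lies in exactly one $\ell$-simplex. Therefore
$$0=\sum_\sigma z_\sigma=\sum_\sigma a_\sigma=1,$$
a contradiction. □

### B.2 Proof of Lemma 8

All perturbations below can be made arbitrarily small in the uniform norm. We choose them, and the exceptional volumes, so that the totals are at most $\eta$.

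**Step 1: Reducing the rank.** Contract $F_0$ slightly towards the center of $Q_k$, mollify it, and interpolate on a fine standard triangulation. This gives a piecewise affine, $2L$-Lipschitz map into the interior of $Q_k$. Its Jacobian integral is arbitrarily close to $\int JF_0$.

On each simplex, in suitable orthonormal coordinates, this map has the form
$$t\mapsto y_0+(\sigma_1t_1,\dots,\sigma_kt_k),\qquad 0\le\sigma_i\le2L .$$
Replace $\sigma_it_i$ by a staircase that agrees with it on $s\mathbb Z$. In each period, the staircase has slope $2L$ on a proportion $\sigma_i/(2L)$ and slope zero on the rest.

The change is at most $CLs$. Multiply it by a $1/s$-Lipschitz cutoff that vanishes on the boundary of the simplex and equals one at distance $s$ from the boundary. The resulting map $F_1$ is $CL$-Lipschitz.

As $s\to0$, the proportion of the simplex where all $k$ staircases have nonzero slope tends to $\prod_i\sigma_i/(2L)$. The cutoff region has vanishing volume. Everywhere else, $F_1$ is piecewise affine of rank less than $k$.

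We can therefore choose disjoint closed cubes $S_1,\dots,S_N$ of diameter at most $\eta$ such that:

- $F_1$ is affine on $S_i$ and maps it into a hyperplane $H_i$;
- the cubes cover $Q_d$ up to volume $L^{-k}\int JF_0+\eta$.

**Step 2: Writing the signal.** Pick $x_i\in S_i$. Choose tiny generic vectors $\xi_i\in\mathbb R^k$ such that
$$F_1(x_i)+\xi_i\notin H_j+\xi_j\qquad\text{for all } j\ne i .$$
Obtain $F$ by adding to $F_1$ a small $L$-Lipschitz function that equals $\xi_i$ on $S_i$. This is possible because the cubes are a positive distance apart.

For $j\ne i$, the points of $S_i$ mapped into $H_j+\xi_j$ lie in a proper affine subspace. So almost every point of $S_i$ is mapped into $H_i+\xi_i$ and into no other shifted hyperplane. Set $G=x_i$ on the part of $Q_k$ that lies in $H_i+\xi_i$ alone. This proves properties 1 and 3.

**Step 3: Completing $G$.** So far, $G$ is defined only on a $\nu'$-null set. Partition $Q_k$ into Borel sets $T$ of diameter at most $\eta$.

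The atomless measure $\nu'|_T$ has the same mass as $\mu'|_{F_0^{-1}(T)}$, so a Borel map pushes the first to the second. Use these maps to define $G$ elsewhere. Then $G_\sharp\nu'=\mu'$, and $F_0(G(y))\in T$ for $\nu'$-almost every $y\in T$. This gives property 2. □

### B.3 Proof of Lemma 9

For $k=1$, take the identity. Let $k\ge2$, and set
$$\tau=L^{-k},\qquad r=L\tau=L^{-(k-1)},\qquad\kappa(u)=(1+u/\tau)^{1/k}.$$

**Step 1: One tree.** Let $p$ be one of the first $k-1$ primes. Put $t_0=0$ and $t_j=\tau p^{kj}$ for $j\ge1$. We define decreasing closed sets $K_t\subset Q_{2k}$ of volume $1-t$, for $0\le t\le1$, starting from $K_0=Q_{2k}$.

Between times $t_j$ and $t_{j+1}$, the set $K_t$ is a union of $p^{2kj}$ congruent cubes, each shrinking about its center. At time $t_{j+1}$, each cube is cut into $p^{2k}$ congruent children. We index the children by pairs of integers
$$(a,b),\qquad 0\le a<p^{k-1},\quad 0\le b<p^{k+1}.$$

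Let $u(x)=\max\{t:x\in K_t\}$. This function is continuous and uniformly distributed on $[0,1]$. Where $t_j<u<t_{j+1}$, it equals $1-(2p^j\|x-x^\circ\|_\infty)^{2k}$, with $x^\circ$ the center of the current cube. Hence, almost everywhere,
$$|\nabla u|\lesssim\kappa(u). \tag{4}$$

If $u(x)>t_j$, let $(a_j,b_j)$ be the index of the child containing $x$ at time $t_j$. Conditionally on $u$, these labels are independent and uniform, because the cubes are congruent.

With $\phi(s)=\min\{1,(s-1)_+\}$, define
$$\gamma=r\sum_{j\ge1}\phi(u/t_j)\Big(p^{(k-1)(j-1)}a_j+p^{-(k+1)j}b_j\Big).$$
The $j$th term vanishes for $u\le t_j$, and its labels are locally constant on $\{u>t_j\}$. So $\gamma$ is a continuous, piecewise smooth function of $x$.

The intervals $[t_j,2t_j]$ are disjoint, and $rp^{(k-1)j}/t_j=Lp^{-j}$. Thus, with the labels held fixed,
$$|\partial_u\gamma|\lesssim L/\kappa(u). \tag{5}$$

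**Step 2: Interleaving $k-1$ trees.** Write $x\in Q_{d_0}$ as $(x^1,\dots,x^{k-1},z)$, with $x^i\in Q_{2k}$ and $z\in[0,1]$. Apply Step 1 to $x^i$ with the $i$th prime $p_i$, obtaining $u_i$ and $\gamma_i$. From now on, $u=(u_1,\dots,u_{k-1})$ and $\|u\|=\max_iu_i$. Define
$$w(u)=r\prod_i\kappa(u_i)^{-(k+1)},\qquad H(u)=r\,\kappa(\|u\|)^{k-1},\qquad\Gamma=\sum_i\gamma_i+w(u)z .$$

For a fixed $u$, let $\Gamma_u$ be given by the same formula, with $z$ and all the labels independent and uniform. Its law is the conditional law of $\Gamma$ given $u$. We use the same labels and the same $z$ for every $u$. Then (5) and the bound $|\partial_{u_i}w|\le2r/(\tau+u_i)$ give
$$|\partial_{u_i}\Gamma_u|\lesssim L/\kappa(u_i). \tag{6}$$

We claim that
$$\Gamma_u\text{ has a density bounded by }C/H(u). \tag{7}$$

Let $l_i$ be the number of indices $j\ge1$ with $2\tau p_i^{kj}\le u_i$. Then $p_i^{l_i}\asymp\kappa(u_i)$. The first $l_i$ terms of $\gamma_i$ have $\phi=1$ and sum to $r(I_i+\Theta_i)$, where:

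- $I_i$ is uniform on $\{0,\dots,p_i^{(k-1)l_i}-1\}$;
- $\Theta_i$ is uniform on the multiples of $p_i^{-(k+1)l_i}$ in $[0,1)$.

These variables are independent of each other and of the remaining terms.

Choose $i^\star$ with $u_{i^\star}=\|u\|$, and put
$$P=p_{i^\star}^{(k-1)l_{i^\star}}\asymp H/r,\qquad N=\prod_ip_i^{(k+1)l_i}\asymp r/w .$$
By the Chinese remainder theorem, $\sum_i\Theta_i$ modulo one determines every $\Theta_i$. Therefore $I_{i^\star}+\sum_i\Theta_i$ is uniform on $PN$ distinct points of $N^{-1}\mathbb Z$.

It follows that $r(I_{i^\star}+\sum_i\Theta_i)+wz$ has density at most
$$\frac{1+wN/r}{PNw}\lesssim\frac1{rP}\asymp\frac1H .$$
Adding the remaining independent terms preserves this bound, which proves (7).

**Step 3: Making the last coordinate uniform.** Let $\Psi(u,g)=\mathbb P(\Gamma_u\le g)$ and $U=\Psi(u,\Gamma)$. Then $(u,U)$ is uniform on $Q_k$.

By (6) and (7), $\Psi$ is Lipschitz. Its local Lipschitz constants are at most $C/H$ in $g$ and $CL/(\kappa(u_i)H)$ in $u_i$. Together with (4) and (6), this gives, almost everywhere,
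$$|\nabla_xU|\lesssim L/H,\qquad|\partial_zU|\lesssim w/H. \tag{8}$$

**Step 4: Balancing the derivatives.** For $s\in[0,1]$, define $R(s)\ge0$ by
$$rR^{k-1}+\tfrac{k-1}{k}R^k=s^{k-1}.$$
Logarithmic differentiation gives $0\le R'(s)\le R(s)/s$. Treating $s\le\tau$ and $s\ge\tau$ separately gives
$$R(s)/s\asymp L/\kappa(s),\qquad r+R(s)\asymp r\kappa(s)^{k-1},\qquad R(1)\asymp1. \tag{9}$$

Set
$$Y=\Big(R(\|u\|)\frac{u}{\|u\|},\ \big(r+R(\|u\|)\big)U\Big)\in\mathbb R^k,$$
extended continuously at $u=0$. The map $(u,U)\mapsto Y$ is injective, and its determinant at $\|u\|=s$ is $(r+R)R'(R/s)^{k-2}=1$. So $Y$ is uniform on
$$\Omega=\bigcup_{i<k}\big\{y:\ y_1,\dots,y_{k-1}\in[0,R(1)],\ \ 0\le y_k\le r+y_i\big\}.$$
By (4), (8) and (9), $Y$ is a $CL$-Lipschitz function of $x$.

Near almost every $x$ the labels are constant, so $Y$ depends only on $(u_1,\dots,u_{k-1},z)$. Hence $DY$ differs from a matrix of rank at most $k-1$ only in the column $\partial_zY$. By (8) and (9), that column has norm $\lesssim w$.

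The smallest singular value of $DY$ is thus $\lesssim w$, and $JY\lesssim L^{k-1}w$. Since $L^{k-1}r=1$ and the $u_i$ are independent and uniform,
$$\int JY\lesssim\Big(\int_0^1(1+s/\tau)^{-1-1/k}\,ds\Big)^{k-1}\le(k\tau)^{k-1}\lesssim L^{-k(k-1)} .$$

**Step 5: Passing to the cube.** The convex sets whose union is $\Omega$ have bounded diameter and contain a common ball of radius $c$. By Lemma 12(ii), a $C$-Lipschitz map sends the uniform distribution on $\Omega$ to that on $Q_k$. Let $\Phi$ be its composition with $Y$. This changes the Lipschitz constant and the Jacobian by bounded factors. □

### B.4 Proof of Lemma 10

We may assume that $B<\infty$. Choose an integer $j_0\ge1$ with $2^{(d-k)j_0}\asymp B$. For $1\le j\le j_0$, put
$$\alpha_j=\tfrac12A^{-1}2^{-(d-k)j},\qquad\beta_j=\tfrac12\,2^{(d-k)(j-j_0)} .$$

In each domain, the whole cube has level zero. Cut every cube of level $j-1$ into $2^{dk}$ congruent cubical cells. Shrink each cell about its center to obtain a cube of level $j$, by the factor $1-\alpha_j$ in $Q_d$ and $1-\beta_j$ in $Q_k$.

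The cubes of level $j$ have sides $\asymp2^{-kj}$ in $Q_d$ and $\asymp2^{-dj}$ in $Q_k$. Pair the cubes of the two domains level by level, respecting inclusion.

On the shell between a cell and its shrunken cube, let $F$ move linearly, as a function of the sup-distance to the center, from the center of the parent's partner to the center of the cube's partner. On cubes of level $j_0$, let $F$ be constant. Define $G$ in the same way.

Both maps are continuous and send every cube into its partner. Their slopes on shells of level $j$ are at most
$$C\frac{2^{-dj}}{\alpha_j2^{-kj}}\lesssim A\qquad\text{and}\qquad C\frac{2^{-kj}}{\beta_j2^{-dj}}\lesssim B .$$

Call the last level whose cubes contain a point the *depth* of that point. A uniform point of $Q_d$ has depth $j-1$ with probability $\lesssim\alpha_j$, and one of $Q_k$ with probability $\lesssim\beta_j$. Given the depth, the cube containing the point is uniform among the cubes of that level.

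By choosing one uniform chain of nested cubes, we can thus couple $X\sim\mu$ and $Y\sim\nu$ so that they lie in partner cubes of level $D$, the smaller of their depths. Each of
$$|X-G(Y)|,\quad|Y-F(X)|,\quad|X-G(F(X))|,\quad|Y-F(G(Y))|$$
is then $\lesssim2^{-kD}$. Since $d>2k$,
$$V\lesssim2^{-kj_0}+\sum_{j\le j_0}(\alpha_j+\beta_j)2^{-kj}\lesssim A^{-1}+2^{-kj_0}\asymp A^{-1}+B^{-k/(d-k)} .\qquad\square$$

## C Supporting Results from the Literature

The following transport facts are classical. Part (i) uses the Knothe–Rosenblatt map. Part (ii) uses the flow of Moser (1965); compare Fonseca and Parry (1992). We give the arguments because we need uniform constants.

**Lemma 12.** *(i) For $\rho\in\mathcal P_j$, there is a $C$-bi-Lipschitz bijection $S_\rho$ of $Q_j$ that pushes $\rho$ to the uniform distribution.*

*(ii) Let $k\ge2$. Let $\Omega\subset\mathbb R^k$ be a finite union of convex bodies of diameter at most $C_1$ that contain a common ball of radius $c_1$. Then a Lipschitz map, with constant depending only on $k,c_1,C_1$, pushes the uniform distribution on $\Omega$ to that on $Q_k$.*

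*Proof.* (i) Let the $i$th coordinate of $S_\rho(x)$ be the conditional distribution function of the $i$th variable given the preceding ones. This map is triangular and Lipschitz, and its diagonal derivatives are at least $M^{-2}$. So its inverse is Lipschitz too.

(ii) Center the common ball and the cube at the origin. Let $g_0$ and $g_1$ be the gauge functions of $\Omega$ and of the cube. They are Lipschitz and comparable to $|\cdot|$, with uniform constants.

Under the corresponding uniform distribution, $g_i(y)^k$ is uniform on $[0,1]$ and independent of $\theta=y/|y|$. The direction $\theta$ has density $q_i\propto g_i^{-k}$ on the sphere.

Solve $\Delta\psi=q_0-q_1$ on the sphere. By Schauder estimates, the vector field $\nabla\psi/((1-t)q_0+tq_1)$ is uniformly Lipschitz. By the continuity equation, its time-one flow $S$ pushes $q_0$ to $q_1$. The required map is
$$y\mapsto g_0(y)\,\frac{S(\theta)}{g_1(S(\theta))}.\qquad\square$$

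**Lemma 13.** *For $j\ge3$, the minimax expected $\mathcal W_1$ error for estimating a member of $\mathcal P_j$ from $n$ samples is $\asymp n^{-2/(j+2)}$ (Liang, 2021; Niles-Weed and Berthet, 2022). For every $j$, a histogram has expected total variation error $\lesssim n^{-1/(j+2)}$ over $\mathcal P_j$. In both cases the estimator can be taken in $\mathcal P_j$, since projecting onto this compact class at most doubles the error.*
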